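# A Spectral Threshold for the VC Entropy Condition in Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

Consider a stationary Gaussian sequence in $\mathbf R^{\mathbf N}$ whose coordinate sequences are independent and share an atomless spectral measure $\sigma$. Unless it is finitely dependent, such a sequence is not absolutely regular. We ask when the random entropy condition of Vapnik and Chervonenkis, computed on the observed sample, implies the uniform ergodic theorem for all countable, uniformly bounded classes. The implication holds whenever at least one half of the mass of $\sigma$ is absolutely continuous, and it fails whenever $\sigma$ is singular. For every intermediate mass both cases occur, so one half is sharp. The positive result comes from a weighted entropy theorem valid for every atomless $\sigma$. When $\sigma$ has exact dimension $\alpha\in(0,1)$, the critical growth exponent of the entropy is $\alpha$. The proofs use a comparison of Gram matrices, restricted invertibility, and a category argument.

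*AMS subject classifications.* Primary 60F15, 60G15, 37A30. Secondary 60G10, 60B12, 42A38.

*Key words and phrases:* Uniform ergodic theorem, random entropy, Gaussian sequence, singular spectrum, restricted invertibility, Kronecker set.

**1. Introduction.** Let $\{X_i\}$ be a stationary ergodic sequence with marginal law $\gamma$, and let $\mathcal F$ be a countable, uniformly bounded class of measurable functions. Birkhoff's theorem applies to each member of $\mathcal F$. The *uniform ergodic theorem* is the stronger statement:

$$\Delta_n(\mathcal F):=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(X_i)-\int f\,d\gamma\Big|\longrightarrow0\quad\text{a.s.}\tag{1.1}$$

Let $N_n(\varepsilon,\mathcal F)$ be the size of a smallest cover of $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$ by closed sup-norm balls of radius $\varepsilon$.

**Theorem 1.1 (Vapnik and Chervonenkis** [20]**).** *For an i.i.d. sequence, (1.1) is equivalent to:*

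$$\lim_{n\to\infty}\frac{E\log N_n(\varepsilon,\mathcal F)}n=0\quad\text{for all }\varepsilon>0.\tag{1.2}$$

Say that a sequence *obeys the VC law* if (1.2) implies (1.1) for every countable, uniformly bounded class. Nobel [14] showed that ergodicity does not guarantee this. For absolutely regular sequences, Peskir and Yukich [16], building on Yu [21], proved (1.1) when (1.2) holds with a weight $w_n$ determined by the mixing coefficients. Nobel and Dembo [15] showed that such sequences inherit every uniform law of the i.i.d. sequence with the same marginal. In comparing the two results, Peskir and Yukich argue that the entropy ought to be measured on the sequence actually observed. This suggests our question: *can the observed entropy succeed where no transfer from the independent case is possible, and where does it stop working?*

Dagan et al. [5] bound $\Delta_n$ by a complexity of the observed sample under a condition on log-influences. Chen, Liang and Wang [4] obtain sharp rates for VC classes under Dobrushin's condition. Like absolute regularity, these hypotheses limit the dependence in total variation. Under ergodicity alone, (1.1) is known for VC classes [1] and for universal Glivenko–Cantelli classes [9]. Long-range dependent Gaussian sequences in finite dimension have been treated for distribution functions [6] and under bracketing conditions [3]. In these last four works the restriction on the class does not refer to the sample.

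We answer the question in the following setting. Let $\sigma$ be a symmetric probability measure on $\mathbf T=\mathbf R/\mathbf Z$, with Fourier coefficients $\hat\sigma(t)$. Let $X_i=(X_{i,1},X_{i,2},\dots)\in\mathbf R^{\mathbf N}$, where the sequences $\{X_{i,m}\}_{i\in\mathbf Z}$, $m\ge1$, are independent, centred and Gaussian with covariance $\hat\sigma(i-j)$. Then $\gamma$ is the standard Gaussian product measure. We always assume that $\sigma$ has no atoms, which is equivalent to ergodicity. The sequence is mixing when $\hat\sigma(t)\to0$.

If $\hat\sigma(t)\ne0$, the law of $(X_0,X_t)$ is singular to $\gamma\otimes\gamma$, by the strong law applied to the products $X_{0,m}X_{t,m}$. Hence all the $\beta$-mixing coefficients equal one unless $\hat\sigma$ has finite support. When $\hat\sigma$ never vanishes, the conclusion of Nobel and Dembo is itself false (see the Appendix).

**Theorem 1.2.** *For the Gaussian sequence above, let $a$ be the mass of the absolutely continuous part of $\sigma$.*

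*(i) If $a\ge1/2$, the sequence obeys the VC law.*

*(ii) If $a=0$, it does not.*

*(iii) For each value $0<a<1/2$, some such sequences obey the VC law and some, even mixing ones, do not.*

The number $1/2$ enters for the following reason. Small entropy allows us to remove the absolutely continuous part of the sequence, which acts as noise. What remains, viewed at widely separated times, can be removed in turn provided that it fits inside the noise.

Part (i) follows from a weighted entropy theorem in Section 2. Section 3 contains the counterexamples and determines the critical entropy exponent for exact-dimensional $\sigma$. Section 4 completes part (iii), and recovers both directions of Theorem 1.1 when $\sigma$ dominates half of Lebesgue measure. We do not obtain a criterion for an individual $\sigma$ in the range $0<a<1/2$.

**2. The VC law of large numbers for Gaussian sequences.** In this section we find a weight, depending only on $\sigma$, which makes the entropy condition sufficient. From now on all classes are countable and consist of Borel functions with $|f|\le1$.

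The *arcs of order $n$* are the intervals $[j/n,(j+1)/n)$ of $\mathbf T$. For $0<\theta<1$, let $d_n(\theta)$ be the least number of these arcs whose union has $\sigma$-measure at least $\theta$. Put $w_n(\theta)=n/d_n(\theta)$. Since $\sigma$ has no atoms, $d_n(\theta)\to\infty$. Moreover:

$$\sup_n w_n(\theta)<\infty\ \text{ if }\theta>1-a,\qquad d_n(\theta)=o(n)\ \text{ if }\theta<1-a.\tag{2.1}$$

In the first case the arcs must carry absolutely continuous mass at least $\theta-(1-a)$, so their total length is bounded below. In the second case some compact Lebesgue-null set has measure at least $\theta$.

**Theorem 2.1.** *Let $\sigma$ be atomless. Suppose that:*

$$\liminf_{n\to\infty}\ w_n(\theta)\,\frac{E\log N_n(\varepsilon,\mathcal F)}n=0\tag{2.2}$$

*for all $\varepsilon>0$ and all $\theta\in(1/2,1)$. Then $\Delta_n(\mathcal F)\to0$ almost surely and in mean.*

By (2.1) this gives part (i) of Theorem 1.2.

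**Corollary 2.2.** *If $\sigma$ is atomless and $a\ge1/2$, then $\{X_i\}$ obeys the VC law.*

**Remarks.**

1. The corollary covers every sequence with a spectral density, however slowly its correlations decay. It also allows an arbitrary atomless singular component of mass up to $1/2$.

2. Let $\{Y_i\}$ be a centred Gaussian sequence in a separable Banach space with a covariance of product form, $E\,\ell(Y_i)\ell'(Y_j)=\hat\sigma(i-j)\,q(\ell,\ell')$. By the series expansion of a Gaussian measure, we may write $Y_i$ as a fixed measurable function of $X_i$. Both results therefore apply to $\{Y_i\}$. The Ornstein–Uhlenbeck chain on Wiener space is an example.

We begin the proof by passing to Hilbert space. Regard $H=L^2(\sigma;\mathbf C)$ as a real Hilbert space, with $\langle g,h\rangle=\operatorname{Re}\int g\bar h\,d\sigma$. Let $\xi_t(\lambda)=\exp(2\pi\sqrt{-1}\,t\lambda)$, and let $U$ be multiplication by $\xi_1$. Write $\Gamma(h)$ for the Gram matrix of a finite family $h=(h_i)$. Inequalities between matrices are meant in the positive semidefinite order.

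For finite $I\subset\mathbf Z$ put $R_I=\Gamma((\xi_i)_{i\in I})=(\hat\sigma(i-j))_{i,j\in I}$. This matrix is positive definite, since a nonzero trigonometric polynomial has finitely many zeros.

By Wiener's theorem, $\langle U^th,h\rangle\to0$ along a set of density one for each $h\in H$. Choosing the times one after another, we can thus find, for any $k\ge1$ and $\delta>0$, nonnegative multiples $t_1,\dots,t_k$ of $k$ such that:

$$\Gamma\big((U^{t_i}h)_{i\le k}\big)\le(\|h\|^2+\delta)\,\mathrm{Id}.\tag{2.3}$$

Let $G=(G_1,G_2,\dots)$ consist of independent isonormal processes on $H$. We may take $X_i=G(\xi_i)$. For $\|h\|\le1$ define a random function on $\mathcal F$ by Mehler's formula:

$$\Psi(h)(f)=\int f\big(G(h)+\sqrt{1-\|h\|^2}\,y\big)\,\gamma(dy).$$

Thus $\Psi(\xi_i)(f)=f(X_i)$ and $\Psi(0)(f)=\int f\,d\gamma$. For a random function $V$ on $\mathcal F$ write $\|V\|_*=E\sup_f|V(f)|$.

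**Lemma 2.3.** *Let $g$ and $h$ be finite families in the unit ball of $H$ with $\Gamma(g)\le\Gamma(h)$. Then $\|\sum c_i\Psi(g_i)\|_*\le\|\sum c_i\Psi(h_i)\|_*$ for all real $c_i$.*

**Proof.** The right side depends on $h$ only through $\Gamma(h)$. As $H$ is infinite-dimensional, we may therefore assume that $h_i=g_i+g_i'$, with every $g_i'$ orthogonal to every $g_j$. The conditional expectation of $\Psi(h_i)(f)$ given all the $G(g_j)$ is then $\Psi(g_i)(f)$. Apply Jensen's inequality. □

Attach a symbol $[h]$ to each $h$ in the unit ball. On finite linear combinations of these symbols define the seminorm:

$$\Big\|\sum_i c_i[h_i]\Big\|_{\rm av}=\limsup_{n\to\infty}\Big\|\frac1n\sum_{t=1}^n\sum_i c_i\Psi(U^th_i)\Big\|_*.$$

Since $U$ is orthogonal, this is at most $\|\sum c_i\Psi(h_i)\|_*$. Also $\|[Uh]-[h]\|_{\rm av}=0$, so $[U^th]$ may always be replaced by $[h]$. Finally:

$$\|[\xi_0]-[0]\|_{\rm av}=\limsup_{n\to\infty}E\Delta_n(\mathcal F).$$

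As in Giné and Zinn [8], we use Rademacher averages. With independent random signs $s_i$, independent of $G$, put:

$$r(I)=E\sup_{f\in\mathcal F}\Big|\frac1{|I|}\sum_{i\in I}s_if(X_i)\Big|.$$

A *mixture* of two families $(g_i)_{i\in I}$ and $(h_i)_{i\in I}$ is a family obtained by choosing $g_i$ or $h_i$ for each $i$. For a vector of signs $s$, let $z^s$ be the mixture that chooses $g_i$ exactly when $s_i=1$. The next lemma takes the place of blocking and decoupling.

**Lemma 2.4.** *If every mixture of $(g_i)_{i\in I}$ and $(h_i)_{i\in I}$ has Gram matrix at most $R_I$, then:*

$$\Big\|\frac1{|I|}\sum_{i\in I}\big([g_i]-[h_i]\big)\Big\|_{\rm av}\le2r(I).$$

**Proof.** The sum $\sum_i(\Psi(g_i)-\Psi(h_i))$ is twice the average over $s$ of $\sum_is_i\Psi(z_i^s)$. For each fixed $s$, Lemma 2.3 gives $\|\sum s_i\Psi(z_i^s)\|_*\le\|\sum s_i\Psi(\xi_i)\|_*$. Average over $s$. □

We also need large sets $I$ on which $R_I$ is bounded below.

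**Lemma 2.5.** *For each $b\in(0,1/2)$ there are $\theta\in(1/2,1)$ and $c>0$ with the following property. For every $n$, some $I\subset\{1,\dots,n\}$ satisfies $|I|\ge\lfloor c\,d_n(\theta)\rfloor$ and $R_I\ge b\,\mathrm{Id}$.*

**Proof.** We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava [18, Theorem 2]. If $B\ne0$ is a positive semidefinite $n\times n$ matrix and $0<\delta<1$, then there is a set $I$ whose principal submatrix $B_I$ satisfies:

$$|I|\ge\big\lfloor\delta^2\operatorname{tr}B/\|B\|\big\rfloor,\qquad B_I\ge(1-\delta)^2\,\frac{\operatorname{tr}B}n\,\mathrm{Id}.$$

Choose $\theta>1/2$ and $\delta$ with $(1-\delta)^2(1-\theta)\ge b$. Put $d=d_n(\theta)$, and let $T$ be the union of all arcs of order $n$ except the $d-1$ heaviest. Then $\sigma(T)>1-\theta$, and each arc in $T$ has mass at most $1/d$.

For $x\in\mathbf R^n$ let $p=\sum_{j=1}^n x_j\xi_j$, and define the symmetric matrix $B$ by $\langle Bx,x\rangle=\int_T|p|^2d\sigma$. Then $0\le B\le R_{\{1,\dots,n\}}$ and $\operatorname{tr}B>n(1-\theta)$. Following Gallagher [7], on each arc $J$ we have:

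$$\sup_J|p|^2\le n\int_J|p|^2\,d\lambda+2\int_J|pp'|\,d\lambda.$$

By the Cauchy–Schwarz inequality and Parseval's identity, the sum of these bounds over all arcs is at most $(1+4\pi)n|x|^2$. Hence $\|B\|\le14n/d$, and we may take $c=\delta^2(1-\theta)/14$. □

**Proof of Theorem 2.1:** We proceed in three steps.

*Step 1.* For $I\subset\{1,\dots,n\}$, the subgaussian maximal inequality, applied to the centres of an $\varepsilon$-cover, gives:

$$r(I)\le\varepsilon+\Big(\frac{2E\log(2N_n(\varepsilon,\mathcal F))}{|I|}\Big)^{1/2}.\tag{2.4}$$

Since $d_n(\theta)\to\infty$, Lemma 2.5 and (2.2) yield:

$$\inf\{r(I):R_I\ge b\,\mathrm{Id}\}=0\quad\text{for every }b\in(0,1/2).\tag{2.5}$$

*Step 2.* Suppose that $R_I\ge b\,\mathrm{Id}$, where $0<b<1$. We can then write:

$$\xi_i=y_i+\sqrt b\,\zeta_i\qquad(i\in I),\tag{2.6}$$

where the $\zeta_i$ are orthonormal and orthogonal to all the $y_j$, and $\Gamma(y)=R_I-b\,\mathrm{Id}$. Indeed, such vectors can be constructed in $\mathbf R^{2|I|}$, and that space embeds isometrically in $H$ so that the sums go to the $\xi_i$. Note that $\|y_i\|^2=1-b$.

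Let $0\le\rho\le1$. A mixture of $(\rho\xi_i)$ and $(\rho y_i)$ has Gram matrix $\rho^2(\Gamma(y)+bD)\le R_I$, where $D$ is diagonal with entries $0$ and $1$. By Lemma 2.4:

$$\Big\|[\rho\xi_0]-\frac1{|I|}\sum_{i\in I}[\rho y_i]\Big\|_{\rm av}\le2r(I).\tag{2.7}$$

Next let $\|h\|^2<b$. By (2.3) there are times $t_i$, $i\in I$, for which $(U^{t_i}h)$ has Gram matrix at most $b\,\mathrm{Id}\le R_I$. The same bound holds for its mixtures with the zero family. Hence Lemma 2.4 gives $\|[h]-[0]\|_{\rm av}\le2r(I)$. Taking $h=\rho y_i$ and using (2.7), we obtain:

$$\|[\rho\xi_0]-[0]\|_{\rm av}\le4r(I)\quad\text{whenever }\rho^2(1-b)<b.\tag{2.8}$$

*Step 3.* For $b<1/2$ we cannot take $\rho=1$ in (2.8), so we first move from $\xi_0$ to $\rho\xi_0$.

Fix a nonempty finite set $J$ and $b_0\in(0,1)$ with $R_J\ge b_0\,\mathrm{Id}$. Let $(y_j)_{j\in J}$ be the corresponding vectors in (2.6). As $\rho\uparrow1$, the Gram matrix of each of the finitely many mixtures of $(y_j)$ and $(\rho y_j)$ tends to $R_J-b_0\,\mathrm{Id}$. We may therefore fix $\rho<1$ for which Lemma 2.4 applies to these two families. Combining that lemma with (2.7), used for $J$ with the parameters $1$ and $\rho$, we get:

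$$\|[\xi_0]-[\rho\xi_0]\|_{\rm av}\le6r(J).$$

Now choose $b$ with $\rho^2/(1+\rho^2)<b<1/2$. By (2.5) and (2.8), $\|[\rho\xi_0]-[0]\|_{\rm av}=0$. Thus $\limsup E\Delta_n\le6r(J)$. A second use of (2.5), now to choose $J$, shows that $E\Delta_n\to0$.

Finally, as Steele [19] observed, $n\Delta_n$ is a subadditive process. By Kingman's theorem [11], $\Delta_n$ converges almost surely, and the limit must be zero. □

**Remark.** The threshold is an infinite-dimensional effect. Suppose that each $X_i$ has only $p<\infty$ coordinates, with law $\gamma_p$. For $\|h\|<1$, the $\Psi(U^th)$ are then integrals against a stationary ergodic sequence of random densities in $L^1(\gamma_p)$ with mean $1$. The mean ergodic theorem in $L^1(\gamma_p)$ gives $\|[h]-[0]\|_{\rm av}=0$. So (2.4) and (2.7) already prove the VC law for every atomless $\sigma$.

**3. Failure of the uniform ergodic theorem under the VC entropy condition.** We now show that both the weight and the constant $1/2$ in Theorem 2.1 are needed.

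**Theorem 3.1.** *For every atomless $\sigma$ there is a countable class $\mathcal F$ of $[0,1]$-valued functions with $\Delta_n(\mathcal F)=1$ a.s. for all $n$, and with the following property. For each $\varepsilon>0$ there are $\theta<1$ and $A<\infty$ such that, for all large $n$:*

$$E\log N_n(\varepsilon,\mathcal F)\le A\,k_n\log(e+n/k_n),\qquad k_n=d_n(\theta)+\log n.$$

If $a=0$, then $k_n=o(n)$ by (2.1). This gives part (ii) of Theorem 1.2.

**Corollary 3.2.** *Suppose that $\sigma$ has exact dimension $\alpha\in(0,1)$, that is, $\log\sigma([\lambda-r,\lambda+r])/\log r\to\alpha$ as $r\downarrow0$ for $\sigma$-a.e. $\lambda$. Consider the condition:*

$$E\log N_n(\varepsilon,\mathcal F)=O(n^\beta)\quad\text{for all }\varepsilon>0.$$

*It implies (1.1) if $\beta<\alpha$. It does not imply (1.1) if $\beta>\alpha$.*

**Proof.** Fix $\delta>0$. By Egorov's theorem there is a set of measure arbitrarily close to one on which $n^{-\alpha-\delta}\le\sigma([\lambda-1/n,\lambda+1/n])\le n^{-\alpha+\delta}$ for all large $n$. This set meets $O(n^{\alpha+\delta})$ arcs of order $n$, each of mass at most $n^{-\alpha+\delta}$. Hence $d_n(\theta)=n^{\alpha+o(1)}$ for every $\theta\in(0,1)$. Apply Theorems 2.1 and 3.1. □

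For the middle-third Cantor measure, the critical exponent is thus $\log2/\log3$.

Let $\mathcal M$ be the set of symmetric probability measures $\nu$ on $\mathbf T$ with $\hat\nu(t)\to0$. It is a complete metric space under the distance $\sup_t|\hat\nu(t)-\hat\nu'(t)|$, and its members are atomless.

**Theorem 3.3.** *There is a dense $G_\delta$ subset of $\mathcal M$, consisting of singular measures, whose members $\nu$ have the following property. Let $\tau$ be any symmetric absolutely continuous probability measure, let $0\le a\le1$, and put $\sigma=a\tau+(1-a)\nu$. Then the mixing sequence $\{X_i\}$ obeys the VC law if and only if $a\ge1/2$. For $a<1/2$, some countable class of $[0,1]$-valued functions satisfies (1.2) and has $\Delta_n=1$ a.s. for all $n$.*

**Remark.** Given $\theta_0\in(1/2,1)$, choose $a\in(1-\theta_0,1/2)$. By (2.1), this class satisfies (2.2) for all $\theta\ge\theta_0$. Thus the range of $\theta$ in Theorem 2.1 cannot be reduced to $[\theta_0,1)$.

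Both theorems use the same construction. Let $\phi$ be a Lipschitz function from the unit ball of $H$ to $[0,1]$ such that:

$$\phi(0)=0,\qquad\phi(\xi_t)=1\ \text{ for all }t.\tag{3.1}$$

For $x\in\mathbf R^{\mathbf N}$ let $x^M$ be the unit vector in the direction of $(x_1,\dots,x_M)$, with $x^M=0$ if these coordinates vanish. Choose a countable set $\mathcal C_M$ of linear contractions $\mathbf R^M\to H$ which contains, for every $n$, a dense subset of the contractions of rank at most $n$. Put:

$$\mathcal F_\phi=\{x\mapsto\phi(Cx^M):M\ge1,\ C\in\mathcal C_M\}.$$

For fixed $n$, write $\Gamma_M$ for the Gram matrix of $X_1^M,\dots,X_n^M$, and $R=R_{\{1,\dots,n\}}$.

**Lemma 3.4.** *$\Delta_n(\mathcal F_\phi)=1$ almost surely for every $n$.*

**Proof.** Almost surely $\Gamma_M\to R$ as $M\to\infty$, and $R$ is positive definite. Consider the linear map that sends $X_i^M$ to $\xi_i$ for $i\le n$ and vanishes on the orthogonal complement of these vectors. It is well defined for large $M$, and its norm tends to one. We can therefore find $C_M\in\mathcal C_M$, of rank at most $n$, with $C_MX_i^M\to\xi_i$ for all $i\le n$.

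The corresponding functions $f_M$ satisfy $f_M(X_i)\to1$. On the other hand $\int\|C_Mx^M\|^2\gamma(dx)\le n/M$, so $\int f_M\,d\gamma\to0$. □

We next reduce the entropy of $\mathcal F_\phi$ to a deterministic quantity. For unit vectors $u_1,\dots,u_n$ in a Euclidean space put:

$$\Pi(u)=\{(\phi(Cu_i))_{i\le n}:C\text{ a linear contraction into }H\}.$$

This set depends only on $\Gamma(u)$. Let $Q_n(\varepsilon,K,\rho)$ be the largest sup-norm $\varepsilon$-covering number of $\Pi(u)$, over all families $u$ whose members lie within distance $\rho$ of a common subspace of dimension at most $K$.

**Lemma 3.5.** *Let $\varepsilon>0$, $0<\theta<1$ and $\rho>\sqrt{1-\theta}$. There is $A\ge1$ such that, for all large $n$:*

$$E\log N_n(2\varepsilon,\mathcal F_\phi)\le\log Q_n\big(\varepsilon,\,A(d_n(\theta)+\log n),\,\rho\big)+A\log n.$$

**Proof.** Take $d_n(\theta)$ arcs of order $n$ carrying mass at least $\theta$, and cut each into $q$ equal parts. Let $W\subset H$ consist of the functions that are constant on each part and zero elsewhere. Then:

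$$\dim W\le2q\,d_n(\theta),\qquad\operatorname{dist}(\xi_t,W)\le\sqrt{1-\theta}+2\pi/q\quad(1\le t\le n).\tag{3.2}$$

Fix $q$ and $\delta\in(0,1)$ with $(\sqrt{1-\theta}+2\pi/q)\sqrt{(1+\delta)/(1-\delta)}\le\rho$. Write $X_i=G(P\xi_i)+G(\xi_i-P\xi_i)$, where $P$ is the projection onto $W$. Truncated to $M$ coordinates, the first terms span a subspace of dimension at most $\dim W$. The second term has i.i.d. normal coordinates with standard deviation $\operatorname{dist}(\xi_i,W)$. We use the standard bound:

$$P\{|\chi_M^2/M-1|>\delta\}\le2e^{-M\delta^2/8}.\tag{3.3}$$

Apply it to $X_i$ and to the second term, and sum over $i\le n$ and $M\ge A\log n$. For large $A$ we find that, with probability at least $1-1/n$, for every such $M$ the vectors $X_1^M,\dots,X_n^M$ lie within $\rho$ of a subspace of dimension at most $\dim W$. For $M<A\log n$ we use $\mathbf R^M$ itself as the subspace. On this event every set $\Pi_M=\Pi((X_i^M)_{i\le n})$ has covering number at most the $Q_n$ in the statement.

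Next apply (3.3) to the vectors $X_i\pm X_j$ with $\delta=n^{-3/2}$, and sum over $i,j\le n$ and $M\ge n^4$. For large $n$, with probability at least $1-1/n$, all entries of $\Gamma_M-R$ are $O(n^{-3/2})$, uniformly in $M\ge n^4$. Hence:

$$\|\Gamma_M^{1/2}-\Gamma_{n^4}^{1/2}\|\le\|\Gamma_M-\Gamma_{n^4}\|^{1/2}=O(n^{-1/4}).$$

We may compute $\Pi_M$ from the columns of $\Gamma_M^{1/2}$. Since $\phi$ is Lipschitz, all the $\Pi_M$ with $M\ge n^4$ lie within $\varepsilon$ of $\Pi_{n^4}$ when $n$ is large.

Thus $N_n(2\varepsilon,\mathcal F_\phi)\le n^4Q_n$ outside an event of probability at most $2/n$. On that event use the trivial bound $\log N_n\le n\log(1+1/\varepsilon)$. □

The following covering bound is the perceptron argument, as used by Zhang [22].

**Lemma 3.6.** *Let $z_1,\dots,z_p$ lie in the unit ball of a Hilbert space, and let $K\ge1$ and $0<\delta\le1/2$. The logarithm of the sup-norm $\delta$-covering number of $\{(\langle x,z_i\rangle)_{i\le p}:\|x\|^2\le K\}$ is at most $K\delta^{-2}\log(e+2ep/K)$.*

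**Proof.** If $|\langle x,z_i\rangle|>\delta$ for some $i$, replace $x$ by $x\mp\delta z_i$, choosing the sign so that $\|x\|^2$ drops by at least $\delta^2$. Repeat this as long as possible. The procedure stops after at most $l=\lfloor K/\delta^2\rfloor$ steps. The sum of the subtracted vectors supplies a centre, and there are at most $\binom{2p+l}l\le(e+2ep/l)^l$ such sums. Finally, $K\le l\le K\delta^{-2}$. □

**Proof of Theorem 3.1:** Take $\phi(h)=\|h\|^2$ and $\mathcal F=\mathcal F_\phi$, so that Lemma 3.4 gives $\Delta_n=1$. Let $\varepsilon\le1$ and $\delta=\varepsilon/6$.

Suppose that the unit vectors $u_i$ lie within $\delta$ of a subspace of dimension at most $K$, with projection $P$. Then $\|Cu_i\|^2$ differs by at most $2\delta$ from:

$$\|CPu_i\|^2=\langle PC^*CP,\ u_i\otimes u_i\rangle_{HS}.$$

Here $\|PC^*CP\|_{HS}^2\le K$. By Lemma 3.6, $\log Q_n(3\delta,K,\delta)\le K\delta^{-2}\log(e+2en/K)$. Now apply Lemma 3.5 with $\rho=\delta$ and any $\theta\in(1-\delta^2,1)$. □

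For Theorem 3.3 we need a measure which, at certain scales, is concentrated on few arcs and has very small Fourier coefficients beyond that scale. The use of category to produce such measures follows a method of Kahane [10] and Körner [12].

**Lemma 3.7.** *For every $\nu$ in a dense $G_\delta$ subset of $\mathcal M$ there are integers $n_j\to\infty$ and sets $B_j$, each a union of at most $n_j^{1/3}$ arcs of order $n_j$, such that:*

$$\nu(B_j)\to1,\qquad\sup_{|t|\ge n_j}|\hat\nu(t)|<1/n_j.\tag{3.4}$$

*In particular, $\nu$ is singular.*

**Proof.** Let $\mathcal O_j$ consist of those $\nu$ for which there are $n\ge j$ and an open set $O$, meeting at most $n^{1/3}$ arcs of order $n$, with $\nu(O)>1-1/j$ and $\sup_{|t|\ge n}|\hat\nu(t)|<1/n$. Convergence in $\mathcal M$ implies weak convergence, so $\mathcal O_j$ is open. By Baire's theorem it suffices to show that it is dense.

Given $\nu\in\mathcal M$ and a large integer $p$, put $n=p^4$. Draw $\lambda_1,\dots,\lambda_p$ independently from $\nu$, and let $\mu=(2p)^{-1}\sum_l(\delta_{\lambda_l}+\delta_{-\lambda_l})$. By Hoeffding's inequality, some outcome satisfies $|\hat\mu(t)-\hat\nu(t)|\le p^{-1/4}$ for all $|t|<n$.

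Let $\nu'$ be the convolution of this $\mu$ with the Fejér kernel, so that $\hat\nu'(t)=(1-|t|/n)_+\,\hat\mu(t)$. Then $\hat\nu'(t)=0$ for $|t|\ge n$, and:

$$\sup_t|\hat\nu'(t)-\hat\nu(t)|\le p^{-1/4}+\sup_t\min(1,|t|/n)\,|\hat\nu(t)|\longrightarrow0\quad\text{as }p\to\infty.$$

The Fejér kernel is at most $1/(4n\lambda^2)$ for $|\lambda|\le1/2$. So the open $j/n$-neighbourhood of the atoms of $\mu$ has $\nu'$-measure at least $1-1/(2j)$. It meets at most $2p(2j+1)$ arcs, which is less than $n^{1/3}$ for large $p$. Thus $\nu'\in\mathcal O_j$. □

**Proof of Theorem 3.3:** Let $\nu$ be as in Lemma 3.7. By Corollary 2.2 we need only consider $a<1/2$. We can then choose $\rho$ and $\kappa$ with:

$$\sqrt a<\rho<\kappa<\sqrt{1-a}.$$

Let $Z$ be a Lebesgue-null Borel set carrying $\nu$, and put $v_t=(1-a)^{-1/2}1_Z\,\xi_t\in H$. Then:

$$\langle v_i,v_j\rangle=\hat\nu(i-j),\qquad Uv_t=v_{t+1},\qquad\langle\xi_t,v_t\rangle=\sqrt{1-a}.$$

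Let $\psi$ equal $0$ on $(-\infty,\kappa]$ and $1$ on $[\sqrt{1-a},\infty)$, and be linear in between, with slope $\Lambda$. Define:

$$\phi(h)=\sup_{t\in\mathbf Z}\psi(\langle h,v_t\rangle).$$

This function is Lipschitz and satisfies (3.1), so $\Delta_n(\mathcal F_\phi)=1$ by Lemma 3.4. It remains to prove (1.2).

*Step 1.* Fix $0<\delta\le1/2$, and fix $\theta<1-a$ with $\sqrt{1-\theta}<\rho$. Let $n=n_j$ with $j$ large. By (3.4), $d_n(\theta)\le n^{1/3}$. The approximation (3.2), carried out in $L^2(\nu)$ with the arcs of $B_j$, shows that $v_1,\dots,v_n$ lie within $\delta$ of a subspace $W_1\subset H$ of dimension $O(n^{1/3})$.

Choose $K=O(n^{1/3})$ larger than both $\dim W_1$ and the dimension in Lemma 3.5. Fix unit vectors $u_1,\dots,u_n$ within $\rho$ of a subspace $V$ of dimension at most $K$. We shall bound the covering number of $\Pi(u)$.

*Step 2.* Given a contraction $C$, call a time $t$ *active* if $\langle Cu_i,v_t\rangle>\kappa$ for some $i$. Only active times contribute to the values $\phi(Cu_i)$. Let $P'$ be the projection onto $CV$. Since $\langle Cu_i,v_t\rangle\le\|P'v_t\|+\rho$, an active time satisfies $\|P'v_t\|>\eta$, where $\eta=\kappa-\rho$.

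Suppose that $t_1,\dots,t_L$ are active and at mutual distances at least $n$. By (3.4), the Gram matrix of the $v_{t_l}$ has norm at most $1+L/n$. Summing over an orthonormal basis of $CV$, we get:

$$L\eta^2\le\sum_{l=1}^L\|P'v_{t_l}\|^2\le K(1+L/n).$$

As $K/n\to0$, this gives $L\le2K/\eta^2$ for large $j$. Taking a maximal family of such times, we see that all active times are covered by $\lfloor4K/\eta^2\rfloor$ blocks $\{t+1,\dots,t+n\}$.

Consequently each element of $\Pi(u)$ is the coordinatewise maximum of $\lfloor4K/\eta^2\rfloor$ vectors of the form:

$$\Big(\max_{l\le n}\psi(\langle C'u_i,v_l\rangle)\Big)_{i\le n},\tag{3.5}$$

where $C'=U^{-t}C$ is again a contraction.

*Step 3.* Let $P_1$ be the projection onto $W_1$. The number $\langle C'u_i,v_l\rangle$ is within $\delta$ of $\langle P_1C',\,v_l\otimes u_i\rangle_{HS}$, and $\|P_1C'\|_{HS}^2\le K$. By Lemma 3.6 with $p=n^2$, the vectors (3.5), as $C'$ ranges over all contractions, are covered by $\exp(O(K\log n))$ balls of radius $2\Lambda\delta$. Together with Step 2 this gives:

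$$\log Q_n(2\Lambda\delta,K,\rho)=O(K^2\log n)=O(n^{2/3}\log n).$$

By Lemma 3.5, $E\log N_n(4\Lambda\delta,\mathcal F_\phi)=o(n)$ along the sequence $n_j$.

Products of sup-norm covers are covers, so $E\log N_n$ is subadditive in $n$. The limit in (1.2) therefore exists, and it is zero because $\delta$ is arbitrary. □

**4. Sequences with a white noise component.** Below the threshold, the outcome depends on the structure of the singular part. Our next result shows that an arbitrarily small amount of noise can be enough. With Theorem 3.3 it proves part (iii) of Theorem 1.2. Write $\mathrm{Leb}$ for Lebesgue measure on $\mathbf T$.

**Theorem 4.1.** *There is a symmetric, atomless, singular probability measure $\nu$ such that the sequence with $\sigma=a\,\mathrm{Leb}+(1-a)\nu$ obeys the VC law for every $a\in(0,1]$.*

**Proof.** There is a Cantor set $Z\subset(0,1/2)$ on which every continuous function of modulus one is a uniform limit of characters $\xi_t$; see [17, Theorem 5.2.2]. Such a *Kronecker set* is Lebesgue-null. Let $\nu$ be the symmetrization of an atomless probability measure on $Z$.

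Partition $Z$ into compact sets $Z_1,\dots,Z_q$ with $\sigma(Z_l\cup-Z_l)<a$. Let $g_l\in H$ be the indicator of $Z_l\cup-Z_l$, and put $h_l=g_1+\dots+g_l$ and $h_0=0$. For $I=\{1,\dots,k\}$ we have:

$$R_I=\Gamma\big((U^ih_q)_{i\in I}\big)+a\,\mathrm{Id}.$$

The vectors $\xi_i-U^ih_q$ are orthogonal to each other and to all the $U^jh_q$. So Lemma 2.4 applies to $(\xi_i)$ and $(U^ih_q)$, and gives $\|[\xi_0]-[h_q]\|_{\rm av}\le2r(I)$.

Fix $l$. By (2.3) there are integers $p_i$ with $\Gamma((U^{p_i}g_l)_{i\in I})\le a'\,\mathrm{Id}$ for some $a'<a$. Choose $t_i$ so that $\xi_{t_i}$ is uniformly close to $\xi_{p_i}$ on $Z_l$ and to $\xi_i$ on $Z\setminus Z_l$. By conjugation, the same approximations hold on $-Z$.

Each mixture of $(U^{t_i}h_l)$ and $(U^{t_i}h_{l-1})$ then has a Gram matrix as close as we wish to one of the matrices:

$$\Gamma\big((U^ih_{l-1})\big)+D\,\Gamma\big((U^{p_i}g_l)\big)D\le R_I-(a-a')\,\mathrm{Id},$$

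where $D$ is diagonal with entries $0$ and $1$. Lemma 2.4 gives $\|[h_l]-[h_{l-1}]\|_{\rm av}\le2r(I)$.

Summing over $l$, we get $\limsup E\Delta_n\le2(q+1)r(I)$, where $q$ does not depend on $k$. Under (1.2) the right side tends to zero as $k\to\infty$, by (2.4). Almost sure convergence follows as before. □

When white noise carries at least half of the variance, the argument of Section 2 can also be reversed.

**Theorem 4.2.** *Suppose that $\sigma$ is atomless and $\sigma\ge\frac12\mathrm{Leb}$. Then for every countable, uniformly bounded class, (1.1) and (1.2) are equivalent.*

**Proof.** By Corollary 2.2 it remains to deduce (1.2) from (1.1).

*Step 1.* Fix $I=\{1,\dots,k\}$. The measure $\sigma-\frac12\mathrm{Leb}$ is nonzero and atomless, so $R_I\ge b\,\mathrm{Id}$ for some $b\in(1/2,1)$. Take $y_i$ as in (2.6), and put $\Psi_0(h)=\Psi(h)-\Psi(0)$.

Let $(g_i)$ and $(h_i)$ satisfy the hypothesis of Lemma 2.4. For any fixed signs $s$, Lemma 2.3, with the zero vector appended to both families, gives:

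$$\Big\|\sum_is_i\big(\Psi_0(g_i)-\Psi_0(h_i)\big)\Big\|_*=\Big\|\sum_i\Psi_0(z_i^s)-\sum_i\Psi_0(z_i^{-s})\Big\|_*\le2k\,E\Delta_k.\tag{4.1}$$

Fix an infinite sequence of signs, let $n=Nk$, and put $V_{i,l}=s_{lk+i}\Psi_0(U^{lk}y_i)$. Applying (4.1) to $(U^{lk}\xi_i)$ and $(U^{lk}y_i)$ for $0\le l<N$, we get:

$$\Big\|\sum_{t=1}^ns_t\Psi_0(\xi_t)\Big\|_*\le2n\,E\Delta_k+\sum_{i=1}^k\Big\|\sum_{l=0}^{N-1}V_{i,l}\Big\|_*.$$

Fix $i$. Since $\|y_i\|^2=1-b<b$, (2.3) provides $l_1,\dots,l_k\ge0$ with $\Gamma((U^{l_jk}y_i)_j)\le b\,\mathrm{Id}$. Apply (4.1) to the translates of this family and to the zero family. This gives $\|\sum_jV_{i,l+l_j}\|_*\le2k\,E\Delta_k$ for every $l\ge0$. Summing over $l<N$ and dividing by $k$, we obtain:

$$\Big\|\sum_{l=0}^{N-1}V_{i,l}\Big\|_*\le2N\,E\Delta_k+4\max_jl_j.$$

Now average over random signs. The terms $s_t\Psi(0)$ contribute at most $\sqrt n$, and so $\limsup_nr(\{1,\dots,n\})\le4E\Delta_k$. By (1.1), it follows that $r(\{1,\dots,n\})\to0$.

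*Step 2.* The rest is standard; see [13] for the two inequalities used. By truncation and the contraction principle, the averages still tend to zero when the signs are replaced by standard normal multipliers. Let $N_n'(\delta)$ be the $\delta$-covering number in the normalized Euclidean metric. Sudakov's inequality, applied conditionally on the sample, gives $E\log N_n'(\delta)=o(n)$.

A point within $\delta$ of a centre in this metric differs from it by more than $\varepsilon$ in at most $n\delta^2/\varepsilon^2$ coordinates. Hence:

$$N_n(\varepsilon,\mathcal F)\le N_n'(\delta)\sum_{j\le n\delta^2/\varepsilon^2}\binom nj(1+1/\varepsilon)^j.$$

Take logarithms and expectations, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. □

**Appendix.** We check that Corollary 2.2 cannot be obtained by transferring uniform laws from the independent case. Adams and Nobel [2] gave an ergodic example in which such a transfer fails. Here it fails for the Ornstein–Uhlenbeck chain, where $\hat\sigma(t)=\rho^{|t|}$ with $0<\rho<1$, and for fractional Gaussian noise with Hurst index other than $1/2$. Both sequences obey the VC law.

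**Proposition A.** *Suppose that $\hat\sigma(t)\ne0$ for all $t$. Then some countable class of sets satisfies (1.1) for the i.i.d. sequence with law $\gamma$, but has $\Delta_n=1$ a.s. for all $n$ along $\{X_i\}$.*

**Proof.** Put $c_j=\frac12\min_{|t|\le j}|\hat\sigma(t)|$ and:

$$T_j=\Big\{(x,y):\Big|\frac1{M_j}\sum_{m\le M_j}x_my_m\Big|>c_j\Big\}.$$

Take $M_j$ so large that $(\gamma\otimes\gamma)(T_j)\le2^{-j}$, and that with probability greater than $1-2^{-j}$ all the pairs $(X_i,X_l)$ with $i,l\le j$ belong to $T_j$.

On this event $X_1,\dots,X_j$ lie in a set $B$ with $B\times B\subset T_j$ which is a finite union of rational boxes in the first $M_j$ coordinates. There are countably many such sets. Choose a finite family $\mathcal B_j$ of them so that, with probability greater than $1-2^{-j}$, some member contains $X_1,\dots,X_j$. Each member has $\gamma(B)\le2^{-j/2}$. By the Borel–Cantelli lemma, the class $\bigcup_j\mathcal B_j$ has $\Delta_n=1$ a.s. for every $n$.

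Now let $Y_1,Y_2,\dots$ be i.i.d. with law $\gamma$. For $B\in\bigcup_{j>J}\mathcal B_j$, the square of the empirical measure of $B$ is at most the proportion of pairs $(Y_i,Y_l)$, $i,l\le n$, that lie in $\bigcup_{j>J}T_j$. This proportion has mean at most $2^{-J}+1/n$. The remaining sets are finite in number, so $\limsup E\Delta_n\le2\cdot2^{-J/2}$. Let $J\to\infty$ and apply Kingman's theorem. □
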